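# Form factors and multi-time correlation functions of the Calogero–Sutherland model at rational coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Calogero–Sutherland model at any rational coupling $\lambda=p/q$ in the thermodynamic limit. We compute the matrix elements of the density, and of the ratios of characteristic polynomials that generate it, between any two smooth wave packets of $lq$ left-moving particles, $rq$ right-moving particles and $(l+r)p$ holes. They are Berezin integrals of an elementary function over interlacing velocities. For ratios that are bounded uniformly in the particle number, we prove that these states carry all the spectral weight. The ground state correlation function of any number of such ratios, at real times or at ordered imaginary times, is thereby expressed through explicit operators in finitely many variables. The bounded ratios determine all bounded continuous functions of the particle positions.

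## I. Introduction

The Calogero–Sutherland model (CSM) [1] is one of very few interacting gases with known dynamical correlations. Simons, Lee and Altshuler [2] found the density–density function at the random matrix couplings $\lambda=1/2$ and $2$. Ha [3] and Lesage, Pasquier and Serban [4] reached other couplings, including all rational ones, with Jack polynomials. The advanced single-particle Green's function was obtained by Zirnbauer and Haldane [5] at the random matrix couplings, and by Serban, Lesage and Pasquier [6] at rational coupling. Equal-time correlations of all orders are due to Okounkov [7] for rational $\lambda$, and to Assiotis and Najnudel [8] in general.

None of these results involves more than two times, so the only form factors they need are those that leave the ground state. A third time requires matrix elements between two excited states. To our knowledge these have not been computed in the thermodynamic limit for any $\lambda\ne1$, including $\lambda=1/2$ and $2$.

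Zirnbauer and Haldane identified the velocities of the excitations with the radial coordinates of a symmetric superspace. They asked whether this space has a deformation to $\lambda=p/q$, with $p$ compact and $q$ noncompact radial directions, from which the correlation functions would follow. We construct such a deformation, as a supermanifold with an explicit Berezin measure, and prove that it gives the form factors between excited states (Theorem 1). We then prove that these form factors determine the correlations of bounded ratios at any number of times (Theorem 2).

Several ingredients have precedents. The kernel of one step of our integral is close to the recursion kernel that Kohler and Guhr [9] found for eigenfunctions of deformed Calogero–Moser operators. The conversion of sums over partitions into interlacing integrals and derivatives occurs, for one form factor, in the appendix of [6]. Partitions are sorted by their boxes of zero content in [7]. The proof of Theorem 2 is modelled on harmonic analysis for the infinite unitary and symmetric groups [10,11].

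Sections II and III introduce the states and operators, and Sect. IV states the results. Theorem 1 is proved in Sect. V and Theorem 2 in Sect. VI. Two computations are deferred to appendices.

## II. The Calogero–Sutherland model

Let $\lambda=p/q$ with $p,q$ coprime positive integers. The Hamiltonian of $N$ particles on a ring of length $L$ is

$$
-\frac12\sum_i\partial_{x_i}^2+\sum_{i<j}\frac{\lambda(\lambda-1)(\pi/L)^2}{\sin^2(\pi(x_i-x_j)/L)} .
$$

We take $L=\pi\lambda N$, which makes the speed of sound $1$. Put $h=2\pi/L=2/(\lambda N)$ and $z_k=e^{ihx_k}$.

After division by the ground state, wave functions are symmetric functions in $L^2$ of the probability measure proportional to $\prod_{i<j}|z_i-z_j|^{2\lambda}$. Call this space $\mathcal H_N$. Let $H_N$ be the Hamiltonian minus its ground state energy. Then $e^{-tH_N}$ is the semigroup of circular Dyson Brownian motion at $\beta=2\lambda$.

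An orthonormal eigenbasis is given by the Jack polynomials $|\kappa\rangle=P_\kappa/\|P_\kappa\|$. They are labelled by signatures $\kappa=(\kappa_1\ge\dots\ge\kappa_N)\in\mathbb Z^N$. The energy is $\frac12\sum k_i^2$, where

$$
k_i=h\left(\kappa_i+\lambda\tfrac{N+1}2-\lambda i\right).
$$

We also write $\ell_i=\kappa_i-\lambda(i-1)$ and $\ell_{ij}=\ell_i-\ell_j$.

**Tiles.** Centre an *occupied tile* of length $\lambda h$ at each $k_i$, and fill the rest of the line with *empty tiles* of length $h$. In the ground state the occupied tiles fill the sea $[-1,1]$. Raising $\kappa_i$ by one exchanges tile $i$ with the empty tile on its right.

**Sectors.** Let $r(\kappa)$ be the number of $j\ge0$ with $jq<N$ and $\kappa_{jq+1}>jp$. Let $l(\kappa)$ be the same number for the reflected signature $(-\kappa_N,\dots,-\kappa_1)$. The pair $(l,r)$ is the *sector* of $\kappa$.

A signature in this sector is *full* if

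$$
\kappa_{rq}\ge rp\ge\kappa_{rq+1},\qquad \kappa_{N-lq}\ge-lp\ge\kappa_{N-lq+1}.
$$

Here $N>(l+r)q$, and inequalities with an index out of range are omitted. For a full signature, $[-1,1]$ is a union of tiles. It contains $n=(l+r)p$ empty tiles, the *holes*. There are $m=(l+r)q$ occupied tiles outside it, the *particles*. Their centres form a point $V(\kappa)$ of

$$
D_{lr}=\{v_1<\dots<v_{lq}<-1<\bar v_1<\dots<\bar v_n<1<v_{lq+1}<\dots<v_m\}.
$$

The points $V(\kappa)$ lie on a lattice with spacing $h$ for particles and $\lambda h$ for holes. For a polynomial $F$, the midpoint rule gives

$$
\sum_iF(k_i)-\sum_iF(k_i)\Big|_{\kappa=0}=\sum_iF(v_i)-\lambda^{-1}\sum_jF(\bar v_j)+O(h). \tag{1}
$$

So, up to $O(h)$, momentum and energy are

$$
P=\sum v_i-\lambda^{-1}\sum\bar v_j,\qquad E=\tfrac12\sum(v_i^2-1)+\tfrac1{2\lambda}\sum(1-\bar v_j^2).
$$

**Wave packets.** Let $\mathcal F=\bigoplus_{l,r\ge0}L^2(D_{lr},dV)$. The domain $D_{00}$ is a point, and gives the vacuum $\Omega$. A *test function* is a finite sum of functions in $C_c^\infty(D_{lr})$. To $f\in C_c^\infty(D_{lr})$ we associate

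$$
f_N=\big(h^m(\lambda h)^n\big)^{1/2}\sum_{\kappa\ \rm full}(-1)^{S(\kappa)}f(V(\kappa))\,|\kappa\rangle,\qquad S(\kappa)=\sum_{i=rq+1}^{N-lq}\kappa_i . \tag{2}
$$

We say that $\psi_N\in\mathcal H_N$ *converges* to $\psi\in\mathcal F$ if $\|\psi_N\|\to\|\psi\|$ and $\langle f_N,\psi_N\rangle\to\langle f,\psi\rangle$ for all test functions $f$. In that case $\|\psi_N-f_N\|\to\|\psi-f\|$. It follows that scalar products of convergent sequences converge. It also follows that convergent sequences form a linear space that is closed for the seminorm $\limsup\|\psi_N\|$.

## III. Ratio operators

A *source* is a list $X=(\xi_1,\dots,\xi_p;y_1,\dots,y_q)$ of complex numbers with $\operatorname{Im}y_j<0$. It defines the multiplication operator

$$
W_N(X)=\prod_{k=1}^N\frac{\prod_{i=1}^p(1-e^{-ih\xi_i}z_k)}{\prod_{j=1}^q(1-e^{-ihy_j}z_k)^{\lambda}} . \tag{3}
$$

Between two wave packets only finitely many terms of its power series contribute. Such matrix elements are therefore entire in $X$.

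Since $p=\lambda q$, the operator equals $1$ when all entries of $X$ coincide. The density is

$$
\rho(x)=\frac1{\pi\lambda}+\rho_+(x)+\rho_+(x)^\dagger,\qquad \rho_+(x)=\frac1{2\pi i}\,\partial_{\xi_1}W_N(X)\Big|_{X=(x,\dots,x)} . \tag{4}
$$

Call $X$ *bounded* if $\sup_N\|W_N(X)\|<\infty$. To find bounded sources, introduce the real variable $u=i(1+z)/(1-z)$. Then

$$
1-e^{-ih\xi}z=(1-z)\,\frac{1+e^{-ih\xi}}2\,\Big(1+u\tan\frac{h\xi}2\Big). \tag{5}
$$

The factors $1-z$ cancel in (3), and the $N$-th power of the middle factor converges. For $\xi=is$ the last factor has squared modulus $1+u^2\tanh^2(hs/2)$. By translation invariance, $X$ is therefore bounded whenever

$$
\xi_i=x+is_i,\qquad y_j=x-it_j,\qquad x,s_i\in\mathbb R,\quad t_j>0,\quad |s_i|\le t_j\ \text{ for all } i,j. \tag{6}
$$

## IV. Statement of result

Fix $\varepsilon_+,\varepsilon_-\in\{0,1\}$. A configuration consists of finitely many holes in $(-1,1)$ and particles outside $[-1,1]$.

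In a *step*, one species is mobile and goes from positions $w$ to positions $w'$. The starting points are the entries of $w$, together with $+1$ if $\varepsilon_+=1$. The end points are the entries of $w'$, together with $-1$ if $\varepsilon_-=1$. Starting and end points are equal in number. When paired in increasing order, they must bound disjoint segments. Let $\mathsf L$ be the total length of these segments.

The members of the other species are *spectators*. They go from $s_i$ to $s_i+\eta_i$, where each $\eta_i$ is a product of two new Grassmann variables. Thus the $\eta_i$ commute and $\eta_i^2=0$.

There are two kinds of step:

| step | segments | $\theta$ | $\Delta P$ |
|---|---|---|---|
| hole step | directed left, inside $[-1,1]$ | $1/\lambda$ | $\mathsf L/\lambda+\sum\eta_i$ |
| particle step | directed right, outside $(-1,1)$ | $\lambda$ | $\mathsf L-\sum\eta_i/\lambda$ |

Let $c$ run over the entries of $w$, the entries of $w'$, and the two edges $\pm1$. Assign the charges

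$$
\sigma_c=+1\ \ (c\in w'),\qquad \sigma_c=-1\ \ (c\in w),\qquad \sigma_{+1}=\tfrac12-\varepsilon_+,\qquad \sigma_{-1}=\varepsilon_--\tfrac12 .
$$

Let $J$ be the total number of entries of $w$ and $w'$. The weight of the step, with parameter $\xi$, is $K=K^{\rm r}K^{\rm s}e^{-i\xi\Delta P}$, where

$$
K^{\rm r}=\Gamma(\theta)^{-J/2}\Big[2^{1/4}\prod_{c<c'}|c-c'|^{\sigma_c\sigma_{c'}}\Big]^{1-\theta}, \tag{7}
$$

$$
K^{\rm s}=\exp\Big[\Big(1-\frac1\theta\Big)\Big(\sum_{i,c}\frac{\eta_i\sigma_c}{s_i-c}-\frac1\theta\sum_{i<j}\frac{\eta_i\eta_j}{(s_i-s_j)^2}\Big)\Big]. \tag{8}
$$

A *path* $V^0,\dots,V^{p+q}$ consists of $p$ hole steps with parameters $\xi_1,\dots,\xi_p$, followed by $q$ particle steps with parameters $y_1,\dots,y_q$. All steps have the same $\varepsilon_\pm$.

The real coordinates of a path are the holes of $V^0,\dots,V^p$ and the particles of $V^p,\dots,V^{p+q}$. All other positions differ from those of $V^p$ by sums of $\eta$'s. We write $dw$ for Lebesgue measure in the real coordinates. The Berezin integral $\int d\eta$ takes the coefficient of the product of all the $\eta$'s.

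**Theorem 1.** *Let $\lambda=p/q$, $f\in C_c^\infty(D_{lr})$ and $g\in C_c^\infty(D_{l'r'})$. The matrix element $\langle g_N,W_N(X)f_N\rangle$ vanishes unless $r'=r+\varepsilon_+$ and $l'=l-\varepsilon_-$ with $\varepsilon_\pm\in\{0,1\}$. In these four cases it converges, locally uniformly in $X\in\mathbb C^{p+q}$, to*

$$
\mathcal W_X(g,f)=(-1)^{pq(l+r+\varepsilon_+r'+\varepsilon_-l')}\,\lambda^{pq(\varepsilon_+-\varepsilon_-)/2}\int dw\int d\eta\ \bar g(V^{p+q})\prod_{j=1}^{p+q}K_j\ f(V^0). \tag{9}
$$

*The integral over $w$ converges absolutely.*

By (4), this also gives the limit of every matrix element of the density between wave packets.

**Theorem 2.** *Let $\lambda=p/q$ and let $X$ be a bounded source. Then (9) is the form of a bounded operator $\mathcal W(X)$ on $\mathcal F$. If $\psi_N\to\psi$, then*

$$
W_N(X)\psi_N\to\mathcal W(X)\psi,\qquad W_N(X)^\dagger\psi_N\to\mathcal W(X)^\dagger\psi .
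$$

*Consequently, for bounded sources $X_1,\dots,X_k$ and time differences with $\operatorname{Im}\tau_j\le0$,*

$$
\begin{aligned}
&\lim_{N\to\infty}\langle0|W_N(X_1)^{\#}e^{-i\tau_1H_N}W_N(X_2)^{\#}\cdots e^{-i\tau_{k-1}H_N}W_N(X_k)^{\#}|0\rangle\\
&\qquad=\big\langle\Omega,\mathcal W(X_1)^{\#}e^{-i\tau_1E}\,\mathcal W(X_2)^{\#}\cdots e^{-i\tau_{k-1}E}\,\mathcal W(X_k)^{\#}\,\Omega\big\rangle ,
\end{aligned} \tag{10}
$$

*where each $\#$ denotes either the operator or its adjoint.*

*Multiplication by any bounded, vaguely continuous function of the configuration $\{x_k\}\subset[-L/2,L/2)$ converges in the same sense. Its limit is a Borel function of the commuting normal operators $\mathcal W(X)$ with $X$ as in (6).*

Only finitely many sequences of sectors contribute to (10). One may insert, on both sides of each $\mathcal W$, contractions with smooth compactly supported kernels that tend strongly to the identity. This exhibits (10) as a limit of finite sums of absolutely convergent integrals of fixed dimension.

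The universal factor of [5] is the positive function $F^{(0)}$ with

$$
(F^{(0)})^2=\frac{\prod_{i<j}|v_i-v_j|^{2\lambda}\prod_{i<j}|\bar v_i-\bar v_j|^{2/\lambda}}{\prod_{i,j}(v_i-\bar v_j)^2}\prod_i(v_i^2-1)^{\lambda-1}\prod_j(1-\bar v_j^2)^{1/\lambda-1}. \tag{11}
$$

As an example, take $\lambda=2$, $f=\Omega$ and $X=(\xi,\xi;y)$. A beta integral and an integration by parts reduce (9) to the following wave function on $D_{01}$:

$$
F^{(0)}\Big[i(\xi-y)P-\tfrac12(\xi-y)^2(v-\bar v_1)(v-\bar v_2)\Big]e^{-i\xi(2-\bar v_1-\bar v_2)/2-iy(v-1)} .
$$

By (4), the density form factor is $PF^{(0)}e^{-ixP}/4\pi$, which has the form known from [2,3].

## V. Calculation of the form factors

### A. Pieri amplitudes

Pieri's rules [12, Ch. VI] read

$$
\prod_k(1-tz_k)\,|\kappa\rangle=\sum_\nu(-t)^{|\nu|-|\kappa|}A(\nu,\kappa)|\nu\rangle,\qquad \prod_k(1-tz_k)^{-\lambda}|\kappa\rangle=\sum_\nu t^{|\nu|-|\kappa|}B(\nu,\kappa)|\nu\rangle ,
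$$

with $|\kappa|=\sum\kappa_i$ and $A,B>0$.

In the first sum $\nu_i-\kappa_i\in\{0,1\}$, so some occupied tiles move right by $h$. In the second sum $\nu_1\ge\kappa_1\ge\nu_2\ge\dots\ge\nu_N\ge\kappa_N$, so some empty tiles move left by $\lambda h$.

Call the kind of tile that moves *active*, and let $\alpha$ be its length. The displacement has size $\theta\alpha$, where $\theta=1/\lambda$ in the first case and $\theta=\lambda$ in the second. Put

$$
\gamma(t)=\frac{\Gamma(t+\theta)}{\Gamma(t+1)},\qquad b(d)=\frac{(d+1)(d+\theta-1)}{d(d+\theta)}=\frac{\gamma(d)^2}{\gamma(d-1)\gamma(d+1)} .
$$

Note that $b(-d-\theta)=b(d)$.

**Lemma 1.** *Both $A^2$ and $B^2$ equal $\prod b(d)$, taken over all pairs of a moved and an unmoved active tile. Here $\alpha d$ is the signed distance by which the moved tile is ahead of the other, in its direction of motion, before the move.*

*Proof.* We use standard formulas from [12, Ch. VI, Secs. 6 and 10]. In the basis $P_\kappa$, the first Pieri coefficient is

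$$
\prod\frac{(\ell_{ij}-\lambda)(\ell_{ij}-1+\lambda)}{\ell_{ij}(\ell_{ij}-1)}=\prod b(-\ell_{ij}/\lambda),
$$

taken over $i<j$ with $i$ unmoved and $j$ moved. The norm is

$$
\|P_\kappa\|^2\propto\prod_{i<j}\frac{\Gamma(\ell_{ij}+\lambda)\Gamma(\ell_{ij}+1-\lambda)}{\Gamma(\ell_{ij})\Gamma(\ell_{ij}+1)} . \tag{12}
$$

A factor of (12) is multiplied by $b(\ell_{ij}/\lambda)$ if only $i$ moves. It is divided by $b(-\ell_{ij}/\lambda)$ if only $j$ moves. This proves the claim for $A$.

For $B$, add a constant to all parts so that $\kappa$ is a partition. Then $\|P_\kappa\|^2$ is its value at $N=\infty$ times

$$
\prod_{(i,j)\in\kappa}\frac{\lambda N+c_{ij}}{\lambda N+c_{ij}+1-\lambda},\qquad c_{ij}=j-1-\lambda(i-1).
$$

At $N=\infty$, Macdonald's duality is an isometry that transposes partitions, inverts $\lambda$ and exchanges the two Pieri rules. It turns the formula for $A^2$ into the claimed product for $B^2$, restricted to the empty tiles to the right of $-1$.

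The remaining empty tiles fill $(-\infty,-1]$ and are unmoved. For an added box $(i,j)$ they contribute

$$
\prod_{k\ge0}b(\lambda N+c_{ij}+1-\lambda+k)=\frac{\lambda N+c_{ij}}{\lambda N+c_{ij}+1-\lambda}.
$$

This is exactly the finite-$N$ correction to the ratio of norms. ∎

### B. Selection rule and boundary terms

Apply the $p$ numerator factors of (3) first. A matrix element of $W_N$ is then a sum over chains $\kappa=\mu^0,\dots,\mu^{p+q}=\nu$. Along any chain,

$$
\kappa_i\le\nu_i,\qquad \nu_{i+q}\le\mu^p_i\le\kappa_i+p .
$$

Hence $r(\nu)-r(\kappa)$ and $l(\kappa)-l(\nu)$ belong to $\{0,1\}$. This is the selection rule. It holds for all signatures at finite $N$.

Now let $V(\kappa)$ and $V(\nu)$ lie in fixed compact subsets of $D_{lr}$ and $D_{l'r'}$. For large $N$ we have $\kappa_{rq+1}=rp$ and $\kappa_{N-lq}=-lp$, and similarly for $\nu$.

If $r'=r$, row $rq+1$ never moves, and nothing is created at the right edge. If $r'=r+1$, then for $0\le j\le q$

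$$
r'p=\nu_{r'q+1}\le\mu^{p+j}_{rq+j+1}\le\mu^p_{rq+1}\le r'p .
$$

So row $rq+1$ advances in each of the first $p$ moves, and each of them creates a hole. In move $p+j$, row $rq+j$ leaves the sea, because $\mu^{p+j}_{rq+j}\ge\nu_{r'q}$.

If $l'=l$, row $N-lq$ never moves. If $l'=l-1$, then

$$
-l'p=\nu_{N-l'q}\le\mu^{p+j}_{N-lq+j}\le\mu^p_{N-lq}\le-l'p .
$$

So each of the first $p$ moves removes a hole at the left edge, and row $N-lq+j$ joins the sea in move $p+j$.

The chains are therefore lattice versions of the paths of Sect. IV, with edges within $O(h)$ of $\pm1$. The spectators are a fixed distance from each other and from the edges. Each of them may move or stay, independently of the others. Its displacement $\eta$ belongs to $\{0,h\}$ in a hole step and to $\{0,-\lambda h\}$ in a particle step. By interlacing, the mobile variables also stay bounded and a fixed distance from $\pm1$.

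Next we collect signs. For an intermediate signature, let $S$ be the sum of the rows that belong to the sea. In a hole step, $|\mu|$ changes by the change of $S$ plus the number of moved spectators. In a particle step, $S$ changes by the number of moved spectators minus $p(\varepsilon_+r'+\varepsilon_-l')$. The Pieri signs and the signs in (2) thus combine to

$$
(-1)^{pq(\varepsilon_+r'+\varepsilon_-l')}\,(-1)^{\#\{\eta\ne0\}} . \tag{13}
$$

### C. Runs of tiles

In one step, the active tiles other than the spectators form runs, alternately moved and unmoved. Some runs may be empty. Their ends lie within $O(h)$ of the points $c$.

Consider a moved run of $k$ tiles and an unmoved run of $k'$ tiles. If the moved run is behind, use $b(-d-\theta)=b(d)$. In either case the pair contributes

$$
\prod_{i=1}^k\prod_{j=1}^{k'}b(\delta+i+j-1)=\frac{\gamma(\delta+k)\gamma(\delta+k')}{\gamma(\delta)\gamma(\delta+k+k')} \tag{14}
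$$

to Lemma 1. Here $\alpha\delta\ge0$ is the smaller of the gaps between the runs before and after the move. For neighbouring runs $\delta=0$. If $k'=\infty$, the two factors containing $k'$ cancel.

Let $[\chi]_c$ and $[\chi']_c$ be the jumps at $c$ of the indicator functions $\chi,\chi'$ of the moved and unmoved runs. Multiplying (14) over all pairs of runs gives

$$
\prod_{c,c'}\gamma\big(|c-c'|/\alpha+O(1)\big)^{[\chi]_c[\chi']_{c'}} .
$$

All arguments are nonnegative, and the argument is exactly $0$ when $c=c'$.

By inspection, $\frac12([\chi]_c-[\chi']_c)$ equals $\sigma_c$ in a hole step and $-\sigma_c$ in a particle step. Away from the edges $[\chi']_c=-[\chi]_c$. The exponents are therefore as follows.

- Each of the $J$ entries of $w$ and $w'$ gives a factor $\gamma(0)^{-1}=\Gamma(\theta)^{-1}$.
- A pair $c<c'$ has exponent $-2\sigma_c\sigma_{c'}$, with an additional $-\frac12$ for the pair of edges.
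- The exponents of all pairs add up to $J$, because $\sum_c[\chi]_c=0$.

Now $\gamma(t)\sim t^{\theta-1}$ for large $t$. When the points $c$ are separated, the runs thus contribute

$$
\alpha^{(1-\theta)J/2}\,K^{\rm r}\,(1+o(1)) \tag{15}
$$

to the amplitude. Also $\gamma(t)\asymp(1+t)^{\theta-1}$ for all $t\ge0$. So for all positions their contribution is at most a constant times $\alpha^{(1-\theta)J/2}K^{\rm r}$, with each $|c-c'|$ replaced by $|c-c'|+h$.

### D. Spectators

We have $\log b(d)=(\theta-1)d^{-2}+O(d^{-3})$. Consider the factor in the amplitude that couples a spectator at $s$ to the runs. If the spectator moves, its logarithm is

$$
\frac{(\theta-1)\alpha}2\int\frac{\chi'(t)\,dt}{(s-t)^2}+O(h^2).
$$

If it stays, the same formula holds with $\chi$ in place of $\chi'$. A moved spectator has $\eta=\theta\alpha$ in a hole step and $\eta=-\theta\alpha$ in a particle step. Integrating by parts, we can write both alternatives as

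$$
O(h)+\eta\Big[\Big(1-\frac1\theta\Big)\sum_c\frac{\sigma_c}{s-c}+O(h)\Big].
$$

For two spectators put $n_i=|\eta_i|/(\theta\alpha)\in\{0,1\}$. Their mutual factor has logarithm

$$
\tfrac12n_i(1-n_j)\log b(d)+\tfrac12n_j(1-n_i)\log b(-d).
$$

This equals

$$
O(h)\eta_i+O(h)\eta_j-\eta_i\eta_j\Big[\frac{\theta-1}{\theta^2(s_i-s_j)^2}+O(h)\Big].
$$

All the $O(h)$ terms are smooth in the spectator positions. Their derivatives obey the same bounds, uniformly in the mobile variables.

Fix the mobile variables of a whole chain. The run factors do not depend on the displacements $\eta$. The other factors, including $f$, $\bar g$ and the phases $e^{-i\xi\Delta P}$, are the values of a smooth function $G_h(\eta)$. By the formulas above, $G_h$ converges uniformly, with all its $\eta$-derivatives, to

$$
G=\bar g\,\prod_jK_j^{\rm s}e^{-i\xi_j\Delta P_j}\,f ,
$$

where $\xi_{p+j}=y_j$.

By (13), the sum over displacements takes one finite difference in each $\eta$. There are $pm$ differences with increment $h$ and $qn'$ with increment $-\lambda h$, where $m',n'$ refer to the sector $(l',r')$. Apart from the constant sign in (13), the sum is

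$$
(-h)^{pm}(\lambda h)^{qn'}\Big(\int d\eta\,G+o(1)\Big). \tag{16}
$$

### E. Thermodynamic limit

Each mobile variable has lattice spacing $\alpha$. Combine (15), the normalization in (2), and the cell volumes of the Riemann sums. The hole steps give $(\lambda h)^{-q(n+n')/2}$, and the particle steps give $h^{-p(m+m')/2}$.

Since $qn=pm=pq(l+r)$, all powers of $h$ cancel against (16). What remains, together with (13), is the prefactor in (9). The Riemann sums converge on any region where the mobile variables of each step are separated. It remains to control the rest.

First, $\prod_jK_j^{\rm r}$ is integrable. Treat the holes, the left particles and the right particles separately, since the factors linking these groups, and those involving the edges, are bounded. Within a group, follow the steps in a direction in which the number of variables does not increase. Up to bounded factors from the first and last levels, we get a product of kernels

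$$
\Delta(w')\,\Delta(w)^{1-2\theta}\prod_{i,j}|w_i'-w_j|^{\theta-1}\,dw' ,
$$

where $\Delta$ is the absolute Vandermonde determinant.

The Dixon–Anderson substitution

$$
t_j=\frac{\prod_i|w_j-w'_i|}{\prod_{i\ne j}|w_j-w_i|}
$$

turns such a kernel into $\prod_jt_j^{\theta-1}dt$. If $w'$ has one entry fewer than $w$, then $t$ lies on the simplex $\sum t_j=1$. Otherwise $\sum t_j=|\sum w_i'-\sum w_j|$ is bounded. Each kernel thus has uniformly bounded mass.

Second, the lattice sums are dominated by this integral. Label the mobile objects by $j$, counting from the front in the direction of motion and including those that are created or absorbed. Displace object $j$ at level $i$ by $C(i-2j)$ lattice spacings in that direction, with $C$ a large constant. Around each displaced lattice path take a cube of side half a lattice spacing.

These cubes are disjoint. On them all interlacing inequalities hold, and each distance in (7) is comparable to the lattice distance plus $h$. By the bound after (15), the lattice paths with some distance below $\delta$ contribute at most a constant times the integral of $\prod K_j^{\rm r}$ over paths with some distance below $\delta+O(h)$. In the limit $N\to\infty$ this tends to zero with $\delta$.

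All estimates are locally uniform in $X$. This proves Theorem 1. ∎

## VI. Completeness of the form factors

Theorem 1 gives only weak convergence, which does not pass to products of operators. Weight could be lost to excitations near the edges, or to wave functions that oscillate on the lattice scale. We exclude both by comparing different values of $N$.

### A. Coupling of different particle numbers

We use the following result of Neretin [13] and of Assiotis and Najnudel [14, Secs. 7–8 and Prop. 2.3]. There is a Markov chain $z^{(1)},z^{(2)},\dots$ with three properties, stated in the variables $u$ of (5).

- Each $z^{(N)}$ has the $N$-particle ground state law.
- Given level $N+1$, level $N$ consists of the zeros of $\sum_jd_j/(t-u_j^{(N+1)})$, where $(d_j)$ is Dirichlet distributed with all parameters $\lambda$.
- Almost surely, $\sum_k(u_k^{(N)}/N)^j$ converges for every $j\ge1$.

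Call a sequence $\psi_N\in\mathcal H_N$ *coherent* if $\psi_N(z^{(N)})$ converges in $L^2$.

**Proposition.** *A sequence is coherent if and only if it converges in the sense of Sect. II.*

*Proof of Theorem 2.* For real $u_k$,

$$
\Big|\prod_k(1+tu_k)\Big|\le\exp\Big(|t|\,\Big|\sum u_k\Big|+\tfrac12|t|^2\sum u_k^2\Big).
$$

Together with the convergence of the power sums, this shows that $\prod_k(1+u_k^{(N)}\tan(hx/2))$ converges almost surely, locally uniformly in $x\in\mathbb C$. The limit $\zeta(x)$ is entire, has only real zeros, and satisfies $\zeta(0)=1$. By (5), $W_N(X)$ converges almost surely to a nonzero constant times $\prod\zeta(\xi_i)/\prod\zeta(y_j)^\lambda$.

For bounded $X$, dominated convergence shows that $W_N(X)$ and its adjoint preserve coherent sequences. By the Proposition they preserve convergent sequences. Theorem 1 identifies the limits and gives $\|\mathcal W(X)\|\le\sup_N\|W_N(X)\|$.

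By (1), $e^{-i\tau H_N}f_N-(e^{-i\tau E}f)_N\to0$ for test functions $f$. These operators are contractions, so they also preserve convergence. This proves (10).

By Hurwitz's theorem, the configuration $\{x_k\}$ converges vaguely to the zeros of $\zeta$. So bounded continuous functions of it preserve coherent sequences too. Finally, take the sources $(is,\dots,is;-i,\dots,-i)$ with rational $|s|\le1$. Their limits determine the values $\zeta(is)^p$, hence $\zeta$ and its zeros. This proves the last assertion. ∎

### B. The coupling in the eigenbasis

For $M\ge N$, let $T_{MN}:\mathcal H_N\to\mathcal H_M$ be conditional expectation given $z^{(M)}$. Define stochastic matrices $\Lambda^M_N$ by

$$
\frac{P_\nu(z_1,\dots,z_N,1^{M-N})}{P_\nu(1^M)}=\sum_\kappa\Lambda^M_N(\nu,\kappa)\frac{P_\kappa(z)}{P_\kappa(1^N)} .
$$

By the branching rule, $\Lambda_N^M(\nu,\kappa)\ne0$ implies $l(\kappa)\le l(\nu)$ and $r(\kappa)\le r(\nu)$.

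Define rational functions $R_N(\kappa;a)$ of $a$ by $R_N(0;a)=1$ and

$$
\frac{R_N(\kappa+e_i;a)}{R_N(\kappa;a)}=\frac{\ell_i-a}{\ell_i+a+1+\lambda(N-1)}\Big[\prod_{j\ne i}\frac{(\ell_{ij}+1)(\ell_{ij}+\lambda)}{\ell_{ij}(\ell_{ij}+1-\lambda)}\Big]^{1/2}. \tag{17}
$$

Here $e_i$ is the $i$-th unit vector. Appendix A shows that these are the normalized coefficients of $\prod|1-z_k|^{2a}$, so the definition is consistent. Their squares are the weights of Olshanski's $zw$-measures [10].

Building $\kappa$ outward from $0$, one sees that $R_N$ vanishes at $a=0$ to order exactly $l(\kappa)+r(\kappa)$. Put

$$
\omega_N(\kappa)=\lim_{a\to0}a^{-l(\kappa)-r(\kappa)}R_N(\kappa;a)\ne0 .
$$

**Lemma 2.** *With both sums restricted to the sector of $\kappa$,*

$$
T_{MN}|\kappa\rangle=\sum_\nu\Lambda^M_N(\nu,\kappa)\frac{\omega_M(\nu)}{\omega_N(\kappa)}|\nu\rangle,\qquad \sum_\nu\Lambda^M_N(\nu,\kappa)\,\omega_M(\nu)^2\le\omega_N(\kappa)^2 . \tag{18}
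$$

The proof is in Appendix A.

From now on fix $(l,r)$. If $l(\kappa)\le l$ and $r(\kappa)\le r$, we complete $\kappa$ to a full signature of the sector $(l,r)$. To do so, raise each of the first $rq$ rows to at least $rp$, and lower each of the last $lq$ rows to at most $-lp$. This takes a bounded number of unit moves. We let $V(\kappa)$ denote the point attached to the completed signature. Equation (1) remains valid.

**Lemma 3.** *There is a constant $C_{lr}\ne0$ such that, uniformly for $V(\kappa)$ in compact subsets of $D_{lr}$,*

$$
\omega_N(\kappa)=(C_{lr}+o(1))\,(-1)^{S(\kappa)}\big(h^m(\lambda h)^n\big)^{1/2}F^{(0)}(V(\kappa)).
$$

*Throughout the sector $(l,r)$, $\omega_N(\kappa)^2\le C\,h^{m+n}F^{(0)}(V(\kappa))^2$.*

The proof is in Appendix B.

Let $\partial_0$ be the set of points of $\overline{D_{lr}}$ that have at least $q$ particles and at least $p$ holes sitting at the same edge. Then $(F^{(0)})^2$ is locally integrable on $\overline{D_{lr}}\setminus\partial_0$.

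To see this, take the variables that sit at one edge at a given point outside $\partial_0$. Nearby, order their distances from that edge as $d_1<d_2<\cdots$. Suppose the first $k$ of them comprise $m_k$ particles and $n_k$ holes. Bound each pair factor in (11) by the corresponding power of the larger distance. This gives the bound

$$
C\prod_kd_k^{\,a_k-a_{k-1}-1},\qquad a_k=(n_k-\lambda m_k)^2/\lambda .
$$

Since $p,q$ are coprime and $m_k<q$ or $n_k<p$, we have $a_k>0$ for $k\ge1$. The successive integrals over $d_1,d_2,\dots$ therefore converge.

### C. Asymptotics of the branching coefficients

Put $(t)_\mu=\prod_{(i,j)\in\mu}(t+c_{ij})$. The shifted Jack polynomials $P_\mu^*$ satisfy [15, (6.3)]

$$
\sum_\kappa\Lambda^M_N(\nu,\kappa)\frac{P_\mu^*(\kappa)}{(N\lambda)_\mu}=\frac{P^*_\mu(\nu)}{(M\lambda)_\mu} \tag{19}
$$

for partitions $\mu$ with at most $N$ rows. The top homogeneous part of $P^*_\mu$ is $P_\mu$. The $P^*_\mu$ form a basis, compatible with degree, of the algebra generated by

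$$
S_j(\kappa)=\sum_i\Big[\big(\kappa_i-\lambda(i-\tfrac12)\big)^j-\big(-\lambda(i-\tfrac12)\big)^j\Big].
$$

By (1),

$$
h^jS_j(\kappa)=\sum_i(v_i-1)^j-\lambda^{-1}\sum_i(\bar v_i-1)^j+O(h). \tag{20}
$$

**Lemma 4.** *Let $\nu$ have length $M$ and belong to the sector $(l,r)$.*

*(a) Let $V(\nu)$ range over a compact subset of $D_{lr}$, and draw $\kappa$ from $\Lambda^M_N(\nu,\cdot)$. Then $V(\kappa)-V(\nu)\to0$ in probability as $N\to\infty$, uniformly in $M\ge N$ and $\nu$.*

*(b) Fix $N$ and a signature $\kappa$ of length $N$ in the sector $(l,r)$, and let $M\to\infty$. There is a continuous function $\Lambda^\infty$ on $\overline{D_{lr}}$, vanishing on $\partial_0$, such that $\Lambda^M_N(\nu,\kappa)\to\Lambda^\infty(V)$ whenever $V(\nu)\to V$. If $|V(\nu)|\to\infty$, then $\Lambda^M_N(\nu,\kappa)\to0$.*

*Proof.* (a) By (20), $P^*_\mu(\nu)=O(M^{|\mu|})$. For an element $F$ of degree $d$ of the algebra, (19) then gives

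$$
\mathbb E\,F(\kappa)/N^d=F(\nu)/M^d+O(1/N).
$$

Apply this to $S_j$ and $S_j^2$. It follows that each moment of the signed measure $\sum\delta_{v_i}-\lambda^{-1}\sum\delta_{\bar v_i}$ attached to $\kappa$ approaches that of $\nu$ in mean square, uniformly.

The second moment bounds the velocities. The moments together distinguish a point of $D_{lr}$ from every other point of $\overline{D_{lr}}$. Compactness gives (a).

(b) We use the theorem of Okounkov and Olshanski [16, Thm. 1.1]. Suppose that the rows, columns and sizes of the positive and negative parts of $\nu$, divided by $M$, converge. Then $P_\nu(z,1^{M-N})/P_\nu(1^M)$ converges uniformly on the torus, and the limit depends only on those limits.

This hypothesis holds when $V(\nu)\to V$, also for $\nu$ from lower sectors. So the limit $\Lambda^\infty(V)$ exists, and it is continuous by a diagonal argument. A point of $\partial_0$ can be approached from a lower sector, where $\Lambda^M_N(\nu,\kappa)=0$.

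Now let $B=|V(\nu)|\to\infty$. Pass to a subsequence along which $v_i/B\to\hat v_i$, not all zero. Draw an integer $k$ from $\Lambda^M_1(\nu,\cdot)$. By (19) and (20),

$$
\mathbb E\,[k(k-1)\cdots(k-j+1)]/B^j\to(\lambda)_jP_{(j)}(\hat v/2).
$$

These limits have exponential generating function $\prod_i(1-t\hat v_i/2)^{-\lambda}$. So $k/B$ converges in law to a nonzero linear combination of independent gamma variables, which has no atom at $0$. By interlacing, $\Lambda^M_N(\nu,\kappa)\le\mathbb P(\kappa_N\le k\le\kappa_1)\to0$. ∎

### D. Proof of the Proposition

*Convergent sequences are coherent.* By approximation it suffices to treat $f_N$ with $f\in C_c^\infty(D_{lr})$. Put $\varphi=f/(C_{lr}F^{(0)})$. By Lemma 3, $f_N$ differs by $o(1)$ from $\varphi_N=\sum\varphi(V(\kappa))\,\omega_N(\kappa)|\kappa\rangle$. By Lemma 2,

$$
\langle\varphi_M,T_{MN}\varphi_N\rangle=\sum_\nu\omega_M(\nu)^2\,\overline{\varphi(V(\nu))}\sum_\kappa\Lambda^M_N(\nu,\kappa)\,\varphi(V(\kappa)).
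$$

By Lemmas 3 and 4(a), this tends to $\|f\|^2$ as $M\ge N\to\infty$. Hence $\varphi_N(z^{(N)})$ is a Cauchy sequence in $L^2$.

*Coherent sequences are convergent.* If $\psi_N$ is coherent, then $\sup_{M\ge N}\|\psi_M-T_{MN}\psi_N\|\to0$. It therefore suffices to prove that $T_{MN}|\kappa\rangle$ converges as $M\to\infty$, for fixed $N$ and $\kappa$. Let $(l,r)$ be the sector of $\kappa$.

Fix $\epsilon>0$. By Lemma 4(b) there is a compact set $\mathcal C\subset\overline{D_{lr}}\setminus\partial_0$ such that, for large $M$, $\Lambda^M_N(\nu,\kappa)<\epsilon$ whenever $V(\nu)\notin\mathcal C$. By (18), these $\nu$ contribute at most $\epsilon$ to the squared norm.

Around each lattice point $V(\nu)$ take a cube of side a small multiple of $h$. On it $F^{(0)}$ varies by a bounded factor, and only boundedly many $\nu$ share it. By the bound in Lemma 3 and the local integrability of $(F^{(0)})^2$, the points of $\mathcal C$ close enough to the boundary of $D_{lr}$ also contribute at most $\epsilon$, for large $M$.

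The remaining points lie in a compact subset of $D_{lr}$. There, by Lemmas 2, 3 and 4(b), the vector agrees up to $o(1)$ with the wave packet (2) of the continuous function $C_{lr}\Lambda^\infty F^{(0)}/\omega_N(\kappa)$. Since $\epsilon$ is arbitrary, $T_{MN}|\kappa\rangle$ converges. ∎

## VII. Conclusion

At every rational coupling we have found how the ratio operators act on the particle–hole states of the CSM. For bounded ratios, this action determines the ground state correlations at any number of times.

The space of paths in Sect. IV plays the role of the deformed supermanifold asked for in [5]. A path from the ground state to the sector $(0,1)$ ends in $p$ compact and $q$ noncompact radial variables, and it carries $2pq$ Grassmann variables. We have not constructed a group that acts on this space, and the calculation does not need one.

The selection rule also accounts for the counting proposed in [5]. The regularized particle–hole function used there is the product of a resolvent on one side of the real axis and a ratio of $\lambda$-th powers on the other. On the ring, with the cotangent as resolvent, both factors arise from (3), because $\lambda=p-(q-1)\lambda$. Acting on the ground state, their product reaches only the sectors $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$. It thus creates at most $2p$ holes and $2q$ particles. These four sectors match the regular term and the three boundary terms found at $\lambda=1/2$ and $2$.

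Three cases are not covered. For irrational $\lambda$, the exponents $1$ and $-\lambda$ cannot be balanced with finitely many factors. For unbounded operators, including the density itself, we have proved convergence of the matrix elements between wave packets but not of operator products. Creation and annihilation operators at unequal times lead to charged sectors, which we have not treated.

## Appendix A: Proof of Lemma 2

Put $\tilde z_k=z_k/(1-z_k)=(u_k-i)/2i$. The integral formula of [15, Sec. 6] says that

$$
T_{N+1,N}P_\mu(u)=\frac{(N\lambda)_\mu}{((N+1)\lambda)_\mu}P_\mu(u) \tag{A1}
$$

for $\mu$ with at most $N$ rows. The transition kernel commutes with real translations. By polynomial continuation and homogeneity, (A1) also holds with $\tilde z$ in place of $u$.

Let $Q_\mu$ be the dual Jack polynomials. They satisfy $Q_\kappa(1^n)=(n\lambda)_\kappa/\mathsf H_\kappa$, where $\mathsf H_\kappa$ is a hook product independent of $n$. The binomial formula [15, (3.2)] is

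$$
\frac{Q_\kappa(1+x_1,\dots,1+x_n)}{Q_\kappa(1^n)}=\sum_\mu\frac{P_\mu^*(\kappa)Q_\mu(x)}{(n\lambda)_\mu}.
$$

Apply it, together with the Cauchy identity, to

$$
\prod_{k,j}\big(1-z_k(1+x_j)\big)^{-\lambda}=\prod_k(1-z_k)^{-n\lambda}\prod_{k,j}(1-\tilde z_kx_j)^{-\lambda}.
$$

Comparing coefficients of $Q_\mu(x)$ gives, for $t=n\lambda$ with $n\ge N$,

$$
(t)_\mu\prod_k(1-z_k)^{-t}\,P_\mu(\tilde z)=\sum_\kappa\frac{(t)_\kappa}{\mathsf H_\kappa}P^*_\mu(\kappa)P_\kappa(z). \tag{A2}
$$

Each Taylor coefficient is polynomial in $t$, so (A2) holds for all $t$.

Let $a$ be a positive integer, and put

$$
\Phi_N=\prod_k|1-z_k|^{2a}=\prod_k(-z_k)^{-a}(1-z_k)^{2a}.
$$

Take $t=-2a$ and $\mu=\emptyset$ in (A2). Then $\langle\kappa|\Phi_N\rangle\ne0$ exactly on the box $|\kappa_i|\le a$. We use (12) and the standard formulas

$$
\frac{\|P_\kappa\|^2}{\mathsf H_\kappa}=\frac{P_\kappa(1^N)}{((N-1)\lambda+1)_\kappa},\qquad P_\kappa(1^N)\propto\prod_{i<j}\frac{\Gamma(\ell_{ij}+\lambda)}{\Gamma(\ell_{ij})}.
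$$

They give, on the box,

$$
\langle\kappa|\Phi_N\rangle=R_N(\kappa;a)\,\langle0|\Phi_N\rangle . \tag{A3}
$$

For $\mu_1\le2a$, (A2) shows that $\Phi_NP_\mu(\tilde z)$ has coefficients $\langle\kappa|\Phi_N\rangle P^*_\mu(\kappa+a)/(-2a)_\mu$. The functions $P^*_\mu(\cdot+a)$ span all functions on the box, because $P_\mu^*$ vanishes on partitions not containing $\mu$ and $P^*_\mu(\mu)\neq0$.

The eigenvalues in (A1) and (19) agree. Hence the map $G\mapsto\Phi_{N+1}T_{N+1,N}(G/\Phi_N)$ has matrix elements

$$
\Lambda^{N+1}_N(\nu,\kappa)\,\frac{\langle\nu|\Phi_{N+1}\rangle}{\langle\kappa|\Phi_N\rangle}
$$

for $\kappa$ in the box.

Put $Y=\prod_j(1-z_j^{(N+1)})/\prod_i(1-z_i^{(N)})$. Write $e_\kappa$ for $|\kappa\rangle$ as a function, and define

$$
I_{\nu\kappa}(a)=\mathbb E\big[\,\overline{e_\nu(z^{(N+1)})}\;e_\kappa(z^{(N)})\,|Y|^{2a}\big].
$$

We have shown that, for all large integers $a$,

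$$
I_{\nu\kappa}(a)=I_{00}(a)\,\Lambda^{N+1}_N(\nu,\kappa)\,\frac{R_{N+1}(\nu;a)}{R_N(\kappa;a)} . \tag{A4}
$$

Evaluating the rational function that defines the Markov chain at $t=-i$ gives $Y=\sum_jd_j(1-z_j^{(N+1)})$. So $|Y|\le2$. Clear denominators in (A4), and divide by $4^a$ and a high power of $1+a$. The difference of the two sides becomes a bounded analytic function on $\operatorname{Re}a>0$ that vanishes at all large integers. It is therefore zero. The same argument extends (A3) to all $a>0$.

Let $a\downarrow0$ in (A4). The right side tends to zero if $\nu$ is in a higher sector than $\kappa$. Otherwise we obtain the first formula in (18) for $M=N+1$.

Next take $\nu=0$ in (A4). It shows that $\mathbb E[\,|Y|^{2a}\mid z^{(N)}]=I_{00}(a)$. By Parseval's identity,

$$
\sum_\nu\langle\nu|\Phi_{N+1}\rangle I_{\nu\kappa}(a)=\mathbb E\big[\,|Y|^{4a}\Phi_Ne_\kappa\big]=I_{00}(2a)\,\langle\kappa|\Phi_N\rangle .
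$$

For small $a>0$ this reads

$$
\sum_\nu\Lambda^{N+1}_N(\nu,\kappa)R_{N+1}(\nu;a)^2=\frac{I_{00}(2a)}{I_{00}(a)^2}R_N(\kappa;a)^2 .
$$

Divide by $a^{2l(\kappa)+2r(\kappa)}$ and apply Fatou's lemma. This gives the inequality in (18) for $M=N+1$.

Both statements iterate to all $M$. Indeed, $l$ and $r$ are monotone along branching chains, so a chain whose ends lie in one sector stays in it. ∎

## Appendix B: Proof of Lemma 3

Use the coordinate $t=(v-1)/h$. Occupied tile $i$ is then $[\ell_i-\lambda,\ell_i]$, and the sea is $[-\lambda N,0]$.

Consider a move $\kappa\to\kappa+e_i$ between full signatures of the sector $(l,r)$. Put $c=\ell_i$ and $\phi(t)=(c-t)(c+1-\lambda-t)$. The $j$-th factor in the bracket of (17) is $\phi$ at the left end of tile $j$, divided by $\phi$ at its right end. Telescoping across the sea gives

$$
\frac{\omega_N(\kappa+e_i)^2}{\omega_N(\kappa)^2}=\frac{c\,(c+\lambda N)}{(c+1-\lambda)(c+\lambda N+1-\lambda)}\prod_{\rm particles}\frac{\phi({\rm left})}{\phi({\rm right})}\prod_{\rm holes}\frac{\phi({\rm right})}{\phi({\rm left})}. \tag{B1}
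$$

The two exchanged tiles are omitted from the products. When they lie in the sea, we have used $\phi(c+1)=\phi(c-\lambda)$.

Define

$$
G_\theta(d)=\frac{d\,\Gamma(d+\theta)}{\Gamma(d+1-\theta)},\qquad E_\theta(d)=\frac{\Gamma(d+\theta/2)}{\Gamma(d+1-\theta/2)} .
$$

The recursion (B1) is solved factor by factor. It shows that $\omega_N^2$ is a constant $c_N$ times the product of the following pair factors.

| pair | distance in velocity | factor |
|---|---|---|
| particle–particle | $hd$ | $G_\lambda(d)$ |
| hole–hole | $\lambda hd$ | $G_{1/\lambda}(d)$ |
| particle–edge | $hd$ | $E_\lambda(d)$ |
| hole–edge | $\lambda hd$ | $E_{1/\lambda}(d)$ |
| particle–hole | $hd$ | $\big(d^2-(\lambda-1)^2/4\big)^{-1}$ |

Each factor is asymptotic to the power of $d$ that appears in (11), and is comparable to it for all allowed $d$. The exponents add up to $-(m+n)$. By (17), $\omega_N$ changes sign under moves inside the sea and keeps its sign under moves outside. For full signatures it remains only to fix the constant.

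Consider a move in one of the first $rq$ rows with $\ell_i=O(1)$, the rows $rq+1,\dots,N-lq$ being bounded. The factors in the bracket of (17) are bounded above and below. They equal $1+2\lambda/\ell_{ij}+O(\ell_{ij}^{-2})$, and $\ell_{ij}=\lambda j+O(1)$ for all but boundedly many $j$. So the bracket is of exact order $N^2$, and its square root compensates the denominator of the first factor. Such a move changes $|\omega_N|$ by a factor bounded above and below. By reflection the same holds for the last $lq$ rows.

This applies to the moves that complete a signature. It gives the upper bound of Lemma 3 throughout the sector, once that bound is known for full signatures.

It also applies to the fixed sequence of moves that leads from $0$ to

$$
\kappa^0=\big((rp)^{rq},0,\dots,0,(-lp)^{lq}\big).
$$

For these moves the bracket divided by $N^2$ converges. Hence $\omega_N(\kappa^0)$ has a nonzero limit.

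In $\kappa^0$ the excitations form one cluster at each edge. The pair factors that link the two clusters have total exponent $2lr(\lambda q^2+p^2/\lambda-2pq)=0$. Those that link a cluster to the opposite edge have total exponent proportional to $(\lambda-1)q+(\lambda^{-1}-1)p=0$. So the product of the pair factors at $\kappa^0$ has a positive limit, and therefore so does $c_N$. ∎

## References

1. B. Sutherland, Phys. Rev. A **4**, 2019 (1971); **5**, 1372 (1972).
2. B. D. Simons, P. A. Lee and B. L. Altshuler, Phys. Rev. Lett. **70**, 4122 (1993).
3. Z. N. C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); Nucl. Phys. B **435**, 604 (1995).
4. F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B **435**, 585 (1995).
5. M. R. Zirnbauer and F. D. M. Haldane, *Single-particle Green's functions of the Calogero-Sutherland model at couplings λ = 1/2, 1 and 2*, arXiv:cond-mat/9504108.
6. D. Serban, F. Lesage and V. Pasquier, Nucl. Phys. B **466**, 499 (1996), arXiv:hep-th/9508115.
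7. A. Okounkov, *On n-point correlations in the log-gas at rational temperature*, arXiv:hep-th/9702001.
8. T. Assiotis and J. Najnudel, *Moments of CβE field partition function, Sine$_\beta$ correlations and stochastic zeta*, arXiv:2602.08739.
9. H. Kohler and T. Guhr, *Supersymmetric extensions of Calogero–Moser–Sutherland like models: construction and some solutions*, arXiv:math-ph/0510039.
10. G. Olshanski, J. Funct. Anal. **205**, 464 (2003); Funct. Anal. Appl. **37**, 281 (2003).
11. S. Kerov, G. Olshanski and A. Vershik, Invent. Math. **158**, 551 (2004).
12. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).
13. Yu. A. Neretin, *Rayleigh triangles and non-matrix interpolation of matrix beta-integrals*, arXiv:math/0301070.
14. T. Assiotis and J. Najnudel, *The boundary of the orbital beta process*, arXiv:1905.08684.
15. A. Okounkov and G. Olshanski, Math. Res. Lett. **4**, 69 (1997), arXiv:q-alg/9608020.
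16. A. Okounkov and G. Olshanski, *Asymptotics of Jack polynomials as the number of variables goes to infinity*, arXiv:q-alg/9709011.
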